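# A Short Proof of Linear Convergence for Affine Scaling with a Strongly Convex Objective and Continuous Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short convergence analysis is given for the affine-scaling algorithm ASL of Gonzalez-Lima, Hager, and Zhang, with the nonmonotone line search of Grippo, Lampariello, and Lucidi. The gradient is assumed to be Lipschitz continuous along the search segments, and the scalar Hessian approximations are assumed to be bounded away from zero and infinity. For a strongly convex objective, an explicit R-linear rate is shown to hold from the first iteration. The multiplier uniqueness and nondegeneracy conditions of the original theorem are not needed. The proof rests on one inequality, valid at every iterate, which bounds the error in the objective by a multiple of the rate of descent along the search direction. Stationarity of limit points is also obtained for nonconvex objectives that are bounded below, and R-linear convergence is obtained for convex quadratic objectives that attain their minimum.

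**Key words.** affine-scaling, interior-point, nonmonotone line search, linear convergence, degeneracy, support vector machines

**AMS subject classifications.** 90C06, 90C25, 90C26

## 1. Introduction

This paper concerns the convergence of an interior-point method for the problem

$$\min\ f(\mathbf x)\quad\text{subject to}\quad \mathbf x\in\mathcal F=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge\mathbf 0,\ \mathbf a^{\mathsf T}\mathbf x=b\},\tag{1.1}$$

where $f$ is continuously differentiable with gradient $\mathbf g$, and $\mathbf a\neq\mathbf 0$. General upper and lower bounds are treated in section 6.

The method is the algorithm ASL of Gonzalez-Lima, Hager, and Zhang [2], which extends the scheme of Hager, Mair, and Zhang [4] for bound constraints. From a feasible point $\mathbf x_k>\mathbf 0$, it searches along the direction $\mathbf d_k$ given by

$$d_{ki}=-\frac{h_{ki}}{\lambda_k+h_{ki}^+/x_{ki}},\qquad \mathbf h_k=\mathbf g(\mathbf x_k)-\mu_k\mathbf a.\tag{1.2}$$

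The scalar $\lambda_k>0$ stands in for the Hessian, and $\mu_k$ is determined by the condition $\mathbf a^{\mathsf T}\mathbf d_k=0$.

The main convergence result for ASL is [2, Thm. 5.3]. Its hypotheses are that $f$ is strongly convex on $\mathcal F$, that $\mathbf g$ is Lipschitz continuous near the initial level set, that the $\lambda_k$ are bounded away from zero and infinity, and that the solution $\mathbf x^*$ and its multiplier $\mu^*$ satisfy two conditions:

- *Multiplier uniqueness:* $a_i\ne0$ and $x_i^*>0$ for some $i$.
- *Nondegeneracy:* $g_i(\mathbf x^*)-\mu^*a_i>0$ for each $i$ with $x_i^*=0$.

Its conclusion is that, unless ASL terminates, there are $\theta\in(0,1)$ and $K>0$ for which

$$f(\mathbf x_k)-f(\mathbf x^*)\le\theta^k\bigl(f(\mathbf x_1)-f(\mathbf x^*)\bigr)\quad\text{for all }k>K.\tag{1.3}$$

The proof in [2] first shows, in turn, that the directions, the iterates, and the multipliers converge. It then separates the active from the inactive indices to derive a multiplier estimate, a local error bound, and a two-sided comparison of directional derivatives [2, Lem. 5.2].

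We prove (1.3) with $K=1$ and an explicit $\theta$, without either of the two conditions and without any of these intermediate steps. The reason is that (1.2) supplies a nonnegative multiplier for the bounds at every iterate, and its complementarity gap is at most $-\mathbf g(\mathbf x_k)^{\mathsf T}\mathbf d_k$. This observation (Lemma 3.1) and the usual Armijo estimate are all that the proof requires.

The closest later work known to us is that of Hager and Zhang [6], who extend ASL to polyhedral constraints. Their abstract reports that the global and R-linear convergence properties carry over, and that a sublinear result holds for quadratic objectives without nondegeneracy. We are not aware of an earlier linear convergence proof for ASL that dispenses with the two conditions above.

The other ingredients are known. Bounding the error in the objective by a measure of descent is the approach of Polyak [11], which Karimi, Nutini, and Schmidt [9] develop for proximal gradient methods. Linear rates with the line search of Grippo, Lampariello, and Lucidi (GLL) [3] were obtained by Dai [1] for unconstrained problems and by Hager, Phan, and Zhang [5] for a proximal method. Proposition 2.1, the stepsize bound in Lemma 3.2, and the final recursion in Theorem 5.1 have counterparts in [2]. The estimate over $M+1$ iterations in section 4 is the one given by Jia and Wang [8, Prop. 5.1] for proximal gradient methods. Everything needed is proved below, apart from Hoffman's bound, which is used only in Theorem 6.2.

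Section 2 states the algorithm, and section 3 gives the two basic estimates. Section 4 treats global convergence without convexity. Section 5, which does not depend on section 4, proves the linear rate. Section 6 covers box constraints and convex quadratic objectives.

**Notation.** We write $t^+=\max\{0,t\}$, applied componentwise to vectors, and $\|\cdot\|$ for the Euclidean norm. Gradients are column vectors, and $x_{ki}$ is component $i$ of $\mathbf x_k$. We abbreviate

$$f_k=f(\mathbf x_k),\qquad \mathbf g_k=\mathbf g(\mathbf x_k),\qquad \Delta_k=-\mathbf g_k^{\mathsf T}\mathbf d_k.$$

## 2. The ASL algorithm with GLL line search

The algorithm of [2] has parameters $\lambda_0>0$ and $\delta,\eta\in(0,1)$, and an integer memory $M\ge0$. It starts from a point $\mathbf x_1\in\mathcal F$ with $\mathbf x_1>\mathbf 0$ and repeats the following steps for $k=1,2,\ldots$.

> **Algorithm ASL**
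>
> *Step 1.* Select $\lambda_k\ge\lambda_0$, and compute $\mu_k$ so that the direction (1.2) satisfies $\mathbf a^{\mathsf T}\mathbf d_k=0$. Terminate if $\mathbf d_k=\mathbf 0$.
>
> *Step 2.* With $f_k^R=\max\{f_j:\max(1,k-M)\le j\le k\}$, let $s_k$ be the largest $s\in\{1,\eta,\eta^2,\ldots\}$ for which
> $$f(\mathbf x_k+s\mathbf d_k)\le f_k^R-\delta s\Delta_k.$$
>
> *Step 3.* Put $\mathbf x_{k+1}=\mathbf x_k+s_k\mathbf d_k$.

We begin by checking that these steps can be carried out.

**Proposition 2.1.** *Let $\mathbf x_k\in\mathcal F$ with $\mathbf x_k>\mathbf 0$. Then a suitable $\mu_k$ exists, the point $\mathbf x_k+s\mathbf d_k$ is positive and feasible for all $s\in[0,1]$, and*

$$\Delta_k=\sum_{i=1}^n|h_{ki}|\,|d_{ki}|\ \ge\ \lambda_k\|\mathbf d_k\|^2.\tag{2.1}$$

*Proof.* We drop the index $k$. The product $a_id_i$ is continuous in $\mu$ and has the sign of $\mu a_i^2-a_ig_i$. Hence $\mathbf a^{\mathsf T}\mathbf d$ changes sign as $\mu$ runs over $\mathbb R$, and so it has a zero.

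If $d_i<0$, then $h_i>0$ and $|d_i|<x_i$ by (1.2). Together with $\mathbf a^{\mathsf T}\mathbf d=0$, this gives positivity and feasibility.

Finally, $\Delta=-\mathbf h^{\mathsf T}\mathbf d$ because $\mathbf a^{\mathsf T}\mathbf d=0$. Since $h_id_i\le0$ and $|h_i|\ge\lambda|d_i|$, we obtain (2.1). □

If $\mathbf d_k\ne\mathbf 0$, then $\Delta_k>0$. As $f_k^R\ge f_k$, all sufficiently small $s$ pass the test in step 2. The test gives $f_{k+1}\le f_k^R$, so $f_k^R$ is nonincreasing, and the iterates remain in

$$\mathcal L=\{\mathbf x\in\mathcal F: f(\mathbf x)\le f_1\}.$$

Our smoothness assumption is the following.

**(A)** *There is a constant $\kappa>0$ such that $\mathbf g$ is $\kappa$-Lipschitz on each segment $[\mathbf x_k,\mathbf x_k+\mathbf d_k]$.*

In [2], the gradient is assumed to be Lipschitz on the set of feasible points within distance $\beta$ of $\mathcal L$, where $\beta$ is a bound for all the $\|\mathbf d_k\|$. That set contains every segment in (A), so the assumption of [2] implies (A). A finite $\beta$ exists whenever $\mathcal L$ is bounded, since (2.1) gives $\|\mathbf d_k\|\le\|\mathbf g_k\|/\lambda_0$.

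## 3. Two estimates

The first estimate compares $\mathbf d_k$ with every other feasible displacement. It is the key to the paper.

**Lemma 3.1.** *For every iterate $\mathbf x_k$ and every $\mathbf y\in\mathcal F$,*

$$\mathbf g_k^{\mathsf T}(\mathbf x_k-\mathbf y)\le\Delta_k+\sqrt{\lambda_k\Delta_k}\,\|\mathbf x_k-\mathbf y\|.\tag{3.1}$$

*Proof.* We drop the index $k$. Clearing the denominator in (1.2) gives

$$\mathbf h=\mathbf z-\lambda\mathbf d,\qquad\text{where}\quad z_i=h_i^+|d_i|/x_i\ge0.$$

Thus $\mathbf z^{\mathsf T}\mathbf y\ge0$, and $\mathbf z^{\mathsf T}\mathbf x=\sum_i h_i^+|d_i|\le\Delta$ by (2.1). Since $\mathbf a^{\mathsf T}(\mathbf x-\mathbf y)=0$,

$$\mathbf g^{\mathsf T}(\mathbf x-\mathbf y)=(\mathbf z-\lambda\mathbf d)^{\mathsf T}(\mathbf x-\mathbf y)\le\Delta+\lambda\|\mathbf d\|\,\|\mathbf x-\mathbf y\|.$$

By (2.1), $\lambda\|\mathbf d\|\le\sqrt{\lambda\Delta}$. □

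The second estimate records what the line search achieves. Define

$$c=\frac{\kappa}{2\lambda_0},\qquad \rho=\delta\min\left\{1,\frac{\eta(1-\delta)}{c}\right\}.$$

**Lemma 3.2.** *If* (A) *holds, then every step of ASL satisfies*

$$f_{k+1}\le f_k+c\Delta_k,\tag{3.2}$$

$$f_{k+1}\le f_k^R-\rho\Delta_k.\tag{3.3}$$

*Proof.* For $s\in[0,1]$, assumption (A) and (2.1) give

$$f(\mathbf x_k+s\mathbf d_k)\le f_k-s\Delta_k+\tfrac12\kappa s^2\|\mathbf d_k\|^2\le f_k-s(1-cs)\Delta_k.$$

Taking $s=s_k$ yields (3.2). The same inequality shows that a trial step with $cs\le1-\delta$ is never rejected. Hence either $s_k=1$ or $s_k/\eta>(1-\delta)/c$. In both cases $\delta s_k\ge\rho$, and step 2 gives (3.3). □

## 4. Global convergence

The following result contains [2, Thm. 4.1], where $\mathcal L$ is assumed to be bounded and the conclusion is $\mathbf d_k\to\mathbf 0$.

**Theorem 4.1.** *Suppose that* (A) *holds and $f$ is bounded below on $\mathcal L$. Then ASL either terminates at a KKT point, or*

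$$\lambda_0\sum_{k=1}^\infty\|\mathbf d_k\|^2\le\sum_{k=1}^\infty\Delta_k<\infty.$$

*In the second case, if the $\lambda_k$ are bounded above, then every limit point $\bar{\mathbf x}$ of the iterates is stationary: $\mathbf g(\bar{\mathbf x})^{\mathsf T}(\mathbf y-\bar{\mathbf x})\ge0$ for all $\mathbf y\in\mathcal F$.*

*Proof.* If $\mathbf d_k=\mathbf 0$, then $\mathbf g_k=\mu_k\mathbf a$, so $\mathbf x_k$ is a KKT point. Suppose that ASL does not terminate.

Fix $k$, and put $t_j=f_k^R-f_j$ and $q=1+c/\rho$. For $j\ge k$ we have $f_j^R\le f_k^R$, so (3.3) and (3.2) give

$$\rho\Delta_j\le t_{j+1}\qquad\text{and}\qquad t_j\le t_{j+1}+c\Delta_j\le q\,t_{j+1}.$$

Choose $m$ with $k+1\le m\le k+M+1$ and $f_m=f^R_{k+M+1}$. Then

$$\rho\Delta_k\le t_{k+1}\le q^Mt_m=q^M\bigl(f_k^R-f_{k+M+1}^R\bigr).$$

The right side telescopes when summed over $k$, so

$$\rho\sum_{k=1}^\infty\Delta_k\le q^M(M+1)\bigl(f_1-\inf\nolimits_{\mathcal L}f\bigr).$$

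The bound for $\sum_k\|\mathbf d_k\|^2$ follows from (2.1). For the last assertion, pass to the limit in (3.1) along a subsequence converging to $\bar{\mathbf x}$. □

## 5. Linear convergence for strongly convex functions

We now assume that, for some $\gamma>0$,

$$f(\mathbf y)\ge f(\mathbf x)+\mathbf g(\mathbf x)^{\mathsf T}(\mathbf y-\mathbf x)+\gamma\|\mathbf x-\mathbf y\|^2\quad\text{for all }\mathbf x,\mathbf y\in\mathcal F.\tag{5.1}$$

Taking $\mathbf x=\mathbf x_1$ shows that $\mathcal L$ is bounded, so (1.1) has a solution $\mathbf x^*$. Taking $\mathbf x=\mathbf x^*$ and using $\mathbf g(\mathbf x^*)^{\mathsf T}(\mathbf y-\mathbf x^*)\ge0$ gives

$$\gamma\|\mathbf y-\mathbf x^*\|^2\le f(\mathbf y)-f(\mathbf x^*)\quad\text{for all }\mathbf y\in\mathcal F.\tag{5.2}$$

In particular, the solution is unique. The next theorem contains both Theorem 5.1 and Theorem 5.3 of [2].

**Theorem 5.1.** *Suppose that* (A) *and* (5.1) *hold, and that $\lambda_0\le\lambda_k\le\lambda_{\max}<\infty$ for all $k$. Define*

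$$B=1+\frac{\lambda_{\max}}{4\gamma},\qquad \theta=\left(\frac{B+c}{B+c+\rho}\right)^{1/(2M+2)}\in(0,1).$$

*If ASL terminates, it does so at $\mathbf x^*$. Every iterate satisfies*

$$\gamma\|\mathbf x_k-\mathbf x^*\|^2\le f(\mathbf x_k)-f(\mathbf x^*)\le\theta^{2(k-1)}\bigl(f(\mathbf x_1)-f(\mathbf x^*)\bigr).\tag{5.3}$$

*In particular,* (1.3) *holds with $K=1$.*

*Proof.* The first inequality in (5.3) is (5.2). Put $e_k=f_k-f(\mathbf x^*)$ and $r=\|\mathbf x_k-\mathbf x^*\|$. By (5.1) and Lemma 3.1,

$$e_k\le\mathbf g_k^{\mathsf T}(\mathbf x_k-\mathbf x^*)-\gamma r^2\le\Delta_k+\sqrt{\lambda_k\Delta_k}\,r-\gamma r^2\le B\Delta_k,\tag{5.4}$$

where the last step maximizes the quadratic in $r$. If $\mathbf d_k=\mathbf 0$, then $e_k=0$, and $\mathbf x_k=\mathbf x^*$.

Otherwise, (3.2) and (5.4) give $e_{k+1}\le(B+c)\Delta_k$. Using this to eliminate $\Delta_k$ from (3.3), we obtain

$$\left(1+\frac{\rho}{B+c}\right)e_{k+1}\le f_k^R-f(\mathbf x^*).$$

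Equivalently,

$$e_{k+1}\le\theta^{2(M+1)}\max\{e_j:\max(1,k-M)\le j\le k\}.$$

The bound $e_j\le\theta^{2(j-1)}e_1$ is trivial for $j=1$. If it holds for all $j\le k$, then

$$e_{k+1}\le\theta^{2(M+1)}\,\theta^{2(k-M-1)}e_1=\theta^{2k}e_1.$$

This proves (5.3) by induction. Since $2(k-1)\ge k$ for $k\ge2$, (1.3) follows. □

## 6. Box constraints and support vector machines

In this section the feasible set is

$$\mathcal F=\{\mathbf x:\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf a^{\mathsf T}\mathbf x=b\},$$

where the bounds may be infinite, and the starting point satisfies $\mathbf l<\mathbf x_1<\mathbf u$. Following [2, sect. 7], with the index $k$ omitted and with $1/\infty=0$, the direction becomes

$$d_i=-\frac{h_i}{\lambda+|h_i|/X_i},\qquad X_i=\begin{cases}x_i-l_i&\text{if }h_i>0,\\ u_i-x_i&\text{if }h_i\le0.\end{cases}\tag{6.1}$$

**Proposition 6.1.** *Lemmas 3.1 and 3.2 and Theorems 4.1 and 5.1 hold for the direction* (6.1), *with the same hypotheses and constants.*

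*Proof.* As before, $d_i$ is continuous in $\mu$, has the sign of $-h_i$, and satisfies $\lambda|d_i|\le|h_i|$. Moreover, $|d_i|<X_i$. The proof of Proposition 2.1 therefore applies, with positivity replaced by strict satisfaction of the bounds.

For Lemma 3.1, we again have $\mathbf h=\mathbf z-\lambda\mathbf d$, now with $z_i=h_i|d_i|/X_i$. Let $\mathbf y\in\mathcal F$. If $X_i$ is finite, then $h_i(x_i-y_i)\le|h_i|X_i$, and if $X_i=\infty$, then $z_i=0$. In both cases $z_i(x_i-y_i)\le|h_i||d_i|$. Summing gives $\mathbf z^{\mathsf T}(\mathbf x-\mathbf y)\le\Delta$, and (3.1) follows as before. The remaining proofs are unchanged. □

The dual of the support vector machine problem has these constraints and a quadratic objective. For a positive semidefinite kernel the objective is convex, but it need not be strongly convex. To treat this case, we replace (5.2) by a consequence of Hoffman's bound [7]:

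*If $\mathcal P=\{\mathbf x:\mathbf G\mathbf x\le\mathbf v\}$ is nonempty, then there is a constant $H$ such that $\operatorname{dist}(\mathbf x,\mathcal P)\le H\|(\mathbf G\mathbf x-\mathbf v)^+\|$ for all $\mathbf x\in\mathbb R^n$.*

This way of obtaining quadratic growth is standard; see Necoara, Nesterov, and Glineur [10].

**Theorem 6.2.** *Let $f$ be a convex quadratic that attains its minimum over $\mathcal F$, and let $\lambda_0\le\lambda_k\le\lambda_{\max}<\infty$ for all $k$. Then ASL either terminates at a solution, or the iterates converge R-linearly to a solution $\mathbf x^*$ and* (1.3) *holds with $K=1$ for some $\theta\in(0,1)$.*

*Proof.* Assumption (A) holds because $\mathbf g$ is affine. Let $\mathbf W^{\mathsf T}\mathbf W$ be the Hessian, let $\hat{\mathbf x}$ be any solution, and put $\phi(\mathbf x)=\mathbf g(\hat{\mathbf x})^{\mathsf T}(\mathbf x-\hat{\mathbf x})$. Then

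$$f(\mathbf x)-f(\hat{\mathbf x})=\phi(\mathbf x)+\tfrac12\|\mathbf W(\mathbf x-\hat{\mathbf x})\|^2,$$

and both terms are nonnegative on $\mathcal F$. The solution set is therefore the polyhedron

$$\mathcal P=\{\mathbf x\in\mathcal F:\ \phi(\mathbf x)\le0,\ \mathbf W(\mathbf x-\hat{\mathbf x})=\mathbf 0\}.$$

Let $e_k=f_k-f(\hat{\mathbf x})$, and let $\mathbf y_k$ be the point of $\mathcal P$ nearest to $\mathbf x_k$. Since $e_k\le e_1$, Hoffman's bound gives

$$\|\mathbf x_k-\mathbf y_k\|\le H\bigl(e_k+\sqrt{2e_k}\bigr)\le\tau\sqrt{e_k},\qquad \tau=H\bigl(\sqrt{e_1}+\sqrt2\bigr).$$

By convexity and (3.1),

$$e_k\le\mathbf g_k^{\mathsf T}(\mathbf x_k-\mathbf y_k)\le\Delta_k+\tau\sqrt{\lambda_k\Delta_ke_k}\le\Delta_k+\tfrac12\tau^2\lambda_{\max}\Delta_k+\tfrac12e_k.$$

Hence $e_k\le B\Delta_k$ with $B=2+\tau^2\lambda_{\max}$. In particular, $\mathbf x_k$ is a solution if $\mathbf d_k=\mathbf 0$. The argument following (5.4), with this value of $B$, gives $e_k\le\theta^{2(k-1)}e_1$.

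Finally, (2.1) and (3.3) imply that

$$\rho\lambda_0\|\mathbf x_{k+1}-\mathbf x_k\|^2\le f_k^R-f(\hat{\mathbf x})\le\theta^{2(k-M-1)}e_1.$$

The steps are bounded by a geometric sequence, so the iterates converge R-linearly. The limit is a solution because $e_k\to0$. □

*Remark.* These results concern ASL with the GLL line search and a strictly interior starting point, which is the algorithm analyzed in [2]. They do not cover the subspace code svmASL or the alternative reference values used in the experiments there.

## 7. Conclusions

The convergence theory of ASL follows from the inequality (3.1) and the Armijo estimates of Lemma 3.2. When the gradient is Lipschitz along the search segments, the $\lambda_k$ are bounded away from zero and infinity, and $f$ is strongly convex, Theorem 5.1 gives an explicit R-linear rate from the first iteration, with no condition on the multiplier or on strict complementarity. The same argument applies to box constraints. With Hoffman's bound, it also applies to convex quadratic objectives that attain their minimum, including the dual support vector machine problem with a positive semidefinite kernel.
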